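# Metropolis–Hastings with Poisson Subsampling: A Sharp Window for the Optimal Acceptance Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several exact subsampling versions of the random walk Metropolis algorithm evaluate a Poisson number of likelihood terms per iteration. Prado, Nemeth and Sherlock recommend an acceptance rate of 0.452 for theirs, by a heuristic that neglects the subsampling noise. We ask how far this noise can move the optimum. For regular high-dimensional regression posteriors, control variates of order 0, 1 or 2, and every member of their family of Poisson means, we prove that the optimal rate lies asymptotically between 0.234 and 0.452. Both ends are attained. Tuning to 0.330 always secures 94.5% of the optimal efficiency, and no other target guarantees more. The limiting noise is a Lévy process indexed by the step size, and the main step is a sharp inequality showing that Brownian noise is extremal. The theory also gives the optimal rates for TunaMH and scalable Metropolis–Hastings.

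## 1 Introduction

The random walk Metropolis (RWM) algorithm is a standard tool for sampling from Bayesian posteriors. Its step size is usually tuned through the acceptance rate, whose optimal value in high dimension is 0.234 for a wide range of targets (Roberts et al., 1997).

For large datasets, several algorithms decide on acceptance from a random subsample and still preserve the posterior. Prado, Nemeth and Sherlock (2024), henceforth PNS, introduce a family of such algorithms indexed by $\gamma\in[0,1]$, and call the member with $\gamma=0$ MH-SS. The subsample size is roughly proportional to the step size, and this leads them to recommend a rate of 0.452. Their argument assumes that the bounds on the likelihood terms are so loose that the subsample is almost noiseless. For two noisier algorithms they report quite different behaviour: an optimum near 0.24 for one, and no stable optimum for the other.

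This raises the question of which optimal acceptance rates Poisson subsampling can produce. We show that they are confined to $[0.234,\,0.452]$, and that this interval cannot be shortened. A single target, about one third, is therefore nearly optimal throughout the family.

The difficulty is that the noise need not be Gaussian. The Poisson means grow linearly with the step size, so the log acceptance ratio contains a Lévy process run for a time proportional to that step size. Brownian motion, jumps and killing all occur within the PNS family. We bound the acceptance curves of all these processes at once.

Section 2 describes the algorithms and gives an exact formula for the acceptance probability. Section 3 reviews earlier tuning results. Section 4 states the main results, which are proved in Appendix A. Section 5 compares them with published experiments, and Section 6 discusses their scope.

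## 2 Metropolis–Hastings with Poisson subsampling

The posterior is $\pi_d(\theta)\propto p(\theta)\exp\{\sum_{i=1}^n\ell_i(\theta)\}$ on $\mathbb R^d$, with $\ell_i(\theta)=h_i(x_i^\top\theta)$. We use coordinates in which the proposal is isotropic:
$$\theta'=\theta+\lambda Z/\sqrt d,\qquad Z\sim\mathsf N(0,I_d).$$
Fix $\hat\theta$ and an order $k\in\{0,1,2\}$. The control variate $r_i$ is the increment, from $\theta$ to $\theta'$, of the degree-$k$ Taylor polynomial of $\ell_i$ at $\hat\theta$. Its error $\Delta_i=r_i-\{\ell_i(\theta')-\ell_i(\theta)\}$ is assumed to satisfy $|\Delta_i|\le c_iM$.

Write $u=\theta'-\theta$, $v=\theta-\hat\theta$ and $v'=\theta'-\hat\theta$. The bounds of PNS have $c_i\propto\|x_i\|^{k+1}$ and, for $k=0,1,2$ respectively,
$$M=\|u\|,\qquad M=\|u\|\max\{\Gamma\|v\|,\Gamma'\|v'\|\},\qquad M=\|u\|\{\tfrac16\|u\|^2+\Gamma\|v\|^2+\Gamma'\|v'\|^2\}.$$
Here $\Gamma$ and $\Gamma'$ are values of a fixed positive continuous function, depending on $k$, at the angles that $u$ makes with $v$ and $v'$.

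The Poisson means of PNS can be rearranged as
$$\phi_i=\Delta_i^++(1-\gamma)(c_iM-|\Delta_i|),\qquad \phi_i'=\Delta_i^-+(1-\gamma)(c_iM-|\Delta_i|).\tag{1}$$
Set
$$D_1=\log\frac{p(\theta')}{p(\theta)}+\sum_ir_i,\qquad D_2=-\sum_i\Delta_i,\qquad D=D_1+D_2=\log\frac{\pi_d(\theta')}{\pi_d(\theta)}.$$
The algorithm draws independent $S_i\sim\mathsf{Pois}(\phi_i)$ and accepts with one of the probabilities
$$1\wedge e^{D_1}\prod_i(\phi_i'/\phi_i)^{S_i}\qquad\text{or}\qquad(1\wedge e^{D_1})\Big\{1\wedge\prod_i(\phi_i'/\phi_i)^{S_i}\Big\}.$$
We call these the *one-stage* and *two-stage* rules. Both preserve $\pi_d$. We omit the optional switch to the full data when a subsample would be very large.

MH-SS has $\gamma=0$ and $k\in\{1,2\}$. TunaMH (Zhang et al., 2020), with its extra parameter $\chi$ set to zero, has $\gamma=1/2$ and $k=0$. When $\gamma=1$, both rules accept with probability $(1\wedge e^{D_1})\exp(-\sum_i\Delta_i^+)$. This is scalable Metropolis–Hastings (SMH; Cornish et al., 2019).

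Let $\nu_{\theta,\theta'}$ be the measure on $[-\infty,\infty]$ that places mass $\frac12(\sqrt{\phi_i}-\sqrt{\phi_i'})^2$ at $t_i=\frac12\log(\phi_i'/\phi_i)$, for each $i$ with $\Delta_i\ne0$. Define
$$G_t(\omega)=\frac{\cosh t+\mathrm i\omega\sinh t-e^{\mathrm i\omega t}}{\cosh t-1},\qquad G_0(\omega)=1+\omega^2,\qquad G_{\pm\infty}(\omega)=1\pm\mathrm i\omega.$$
This function is continuous in $t\in[-\infty,\infty]$, and $1\le\operatorname{Re}G_t(\omega)\le1+\omega^2$. Throughout, $\Omega$ is a standard Cauchy variable.

**Proposition 1.** *Given $\theta$ and $\theta'$, the one-stage rule accepts with probability $\mathcal A(D,\nu_{\theta,\theta'})$, where*
$$\mathcal A(D,\nu)=\mathbb E\exp\Big\{\frac{1+\mathrm i\Omega}{2}D-\int G_t(\Omega)\,\nu(\mathrm dt)\Big\}.$$
*The two-stage rule accepts with probability $(1\wedge e^{D_1})\mathcal A(D_2,\nu_{\theta,\theta'})$.*

*Proof.* Put $\zeta=(1+\mathrm i\Omega)/2$. Then $1\wedge e^y=e^{y/2}e^{-|y|/2}=\mathbb Ee^{\zeta y}$. The Poisson generating function gives
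$$\log\mathbb E\big[(\phi_i'/\phi_i)^{\zeta S_i}\mid\Omega\big]=\sqrt{\phi_i\phi_i'}\,(e^{\mathrm i\Omega t_i}-e^{-t_i})=\zeta(\phi_i'-\phi_i)-\tfrac12\big(\sqrt{\phi_i}-\sqrt{\phi_i'}\big)^2G_{t_i}(\Omega).$$
The last expression is also correct if $\phi_i=0$, when it equals $0$, and if $\phi_i'=0$, when it equals $-\phi_i$. Sum over $i$, use $\phi_i'-\phi_i=-\Delta_i$, and apply Fubini's theorem. $\square$

### 2.1 Efficiency

Let $\bar\alpha_d(\lambda)$ and $\mathsf{ESJD}_d(\lambda)$ be the acceptance rate and the expected squared jumping distance at stationarity. We maximise
$$\mathsf{Eff}_d(\lambda)=\mathsf{ESJD}_d(\lambda)/\lambda^{2-q},\qquad q\in\{1,2\}.$$
The main case, $q=1$, is the criterion of PNS, in which cost is proportional to $\lambda$. The case $q=2$ describes a cost that does not depend on $\lambda$, as holds to leading order for the original SMH bounds.

## 3 Existing tuning results

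### 3.1 Exact subsampling algorithms

PNS obtain 0.452 by maximising $\lambda\Phi(-\lambda/2)$, having argued heuristically that MH-SS has the acceptance curve of RWM. Zhang et al. (2020) target 0.60 for TunaMH, whereas the experiments of PNS favour about 0.24. For first-order SMH, PNS identify no transferable target. We know of no proved scaling limit for these algorithms.

### 3.2 Other noisy or irregular algorithms

Sherlock et al. (2015) study pseudo-marginal RWM, and Quiroz et al. (2021) tune a signed pseudo-marginal subsampler. The closest result in spirit to ours is that of Sherlock (2016), who shows that the optimal pseudo-marginal step size varies little over a class of noise distributions. In that setting the noise does not depend on the step size. Sherlock et al. (2021) treat delayed acceptance, and Agrawal et al. (2023) treat other acceptance functions.

Two curves that appear below are known from other problems. Neal et al. (2012) obtain an exponential acceptance curve, with optimum $e^{-2}$, for discontinuous targets. Vogrinc and Kendall (2021) obtain a log ratio with variance linear in the step size, and optimum 0.070, for targets as rough as Brownian motion.

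The Fourier identity behind Proposition 1 is familiar in option pricing (Lewis, 2001). Its Gaussian case is the formula of Craig (1991):
$$\mathbb Ee^{-b(1+\Omega^2)}=2\Phi(-\sqrt{2b}),\qquad b\ge0.\tag{2}$$

## 4 Theoretical results

We first identify the possible limiting acceptance curves and bound their shape. We then prove convergence to such curves for regression posteriors and deduce the tuning rule.

### 4.1 Limiting acceptance curves

Let $\mathcal E$ be the convex cone of functions
$$\psi(\omega)=\int\frac{\cosh t-\cos\omega t}{\cosh t-1}\,\nu(\mathrm dt),\tag{3}$$
where $\nu$ is a finite symmetric measure on $[-\infty,\infty]$. The integrand is $1+\omega^2$ at $t=0$ and $1$ at $t=\pm\infty$. Mass at zero represents Brownian noise, mass at infinity represents killing, and the rest represents jumps.

The next result holds for any symmetric proposal and any non-negative means that satisfy $\phi_i-\phi_i'=\Delta_i$ and are exchanged when $\theta$ and $\theta'$ are.

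**Proposition 2.** *Let $\beta,\mu\ge0$. Suppose that, at stationarity, $D\Rightarrow\mathsf N(-\beta\mu^2/2,\beta\mu^2)$ and $\nu_{\theta,\theta'}\to\mu\nu$ weakly in probability, for a non-random finite measure $\nu$. Then $\mu\nu$ is symmetric, and the one-stage acceptance rate converges to*
$$a(\mu)=\mathbb E\exp\{-\tfrac18\beta\mu^2(1+\Omega^2)-\mu\psi(\Omega)\}.\tag{4}$$
*The two-stage rate has the same limit if $D_1\to0$ in probability. If instead $D_2\to0$ in probability, its limit is*
$$a(\mu)=2\Phi(-\mu\sqrt\beta/2)\;\mathbb Ee^{-\mu\psi(\Omega)}.\tag{5}$$

### 4.2 Bounds on the acceptance curves

The following inequality is the core of the paper.

**Theorem 1.** *Let $\psi\in\mathcal E$ be non-zero, and define $z>0$ by $\mathbb Ee^{-\psi(\Omega)}=2\Phi(-z)$. Then*
$$\mathbb E\big[\psi(\Omega)e^{-\psi(\Omega)}\big]\ge z\,\Phi'(z),$$
*with equality only for Brownian noise, $\psi(\omega)=z^2(1+\omega^2)/2$.*

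The left side is the rate at which $\mathbb Ee^{-\mu\psi(\Omega)}$ decreases at $\mu=1$. So, among all noises with a given acceptance rate, Brownian noise penalises a longer step the least.

**Corollary 1.** *Let $a$ have the form (4) or (5), with $(\beta,\nu)\neq(0,0)$, and write $a(\mu)=2\Phi\{-z(\mu)\}$. Then, for all $\mu>0$,*
$$\frac12\le\frac{\mathrm d\log z}{\mathrm d\log\mu}\le1.\tag{6}$$

**Remark 1.** Suppose that $\beta=0$ and that $\nu$ has no mass at infinity. Then $1-a(\mu)$ is the at-the-money call price at maturity $\mu$ in an exponential Lévy model with put–call symmetry (Fajardo and Mordecki, 2006). The lower bound in (6) says that the implied volatility $2z(\mu)/\sqrt\mu$ is non-decreasing in the maturity in every such model.

### 4.3 Regression models

Put $\tilde x_i=\sqrt{n/d}\,x_i$ and $W_i=\tilde x_i^\top(\theta-\hat\theta)$. Let $e_i$ be the derivative of the remainder in the degree-$k$ Taylor expansion of $h_i$ at $x_i^\top\hat\theta$, and rescale it as
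$$f_i(w)=(n/d)^{k/2}\,e_i\big(x_i^\top\hat\theta+w\sqrt{d/n}\big).$$
The data are deterministic. We let $d\to\infty$ and assume that the following hold for a constant $\kappa$.

- **A1.** $\sum_ix_ix_i^\top\preceq\kappa I_d$ and $\log n=o(\sqrt d)$. The ratios $n\|x_i\|^2/d$ and $c_i/\|x_i\|^{k+1}$ lie in $[1/\kappa,\kappa]$.
- **A2.** $|h_i''|,|h_i'''|\le\kappa$, and also $|h_i'|\le\kappa$ if $k=0$. The prior is flat, or Gaussian with precision at most $\kappa I_d$.
- **A3.** $\mathsf{Var}_{\pi_d}(F)\le\kappa\,\mathbb E_{\pi_d}\|\nabla F\|^2$ for all locally Lipschitz $F$.
- **A4.** Under $\pi_d$, we have $\mathbb E\|\theta-\hat\theta\|^2\le\kappa d$, $\;n^{-1}\sum_i\mathbb EW_i^8\le\kappa$ and $\;n^{-1}\sum_i\mathbb Ef_i(W_i)^2\ge1/\kappa$.

The posterior need not be a product measure or close to Gaussian, and $n$ may be proportional to $d$. The Poincaré inequality A3 holds, for example, when $-\nabla^2\log\pi_d\succeq I_d/\kappa$. If $\hat\theta$ is the posterior mean, the two upper bounds in A4 follow from A1 and A3 after enlarging $\kappa$. The lower bound says that the Taylor errors have their nominal size.

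Let $\gamma$ depend arbitrarily on $d$, and define
$$\tau_d=(1-\gamma)d^{(k+1)/2},\qquad s_d=\frac{\sqrt n\,(d/n)^{k/2}}{1+\tau_d},\qquad\sigma_d=\frac1{1+s_d}.$$
These measure the size of the second term in (1) relative to the first, the noise per unit step, and the natural step size.

Theorems 2 and 3 concern the one-stage rule. They also hold for the two-stage rule if $D_1\to0$, or if $D_2\to0$, in probability for bounded $\lambda$. These are the two situations considered by PNS. The first occurs when $k\le1$, the prior is flat and $\hat\theta$ is the mode. The second occurs when $k=2$ and $d/n\to0$.

**Theorem 2.** *Assume A1–A4. Every subsequence has a further subsequence along which $\tau_d\to\tau\in[0,\infty]$, $\sigma_d\to\sigma\in[0,1]$ and, uniformly over $\mu>0$,*
$$\bar\alpha_d(\mu\sigma_d)\to a(\mu),\qquad\sigma_d^{-q}\,\mathsf{Eff}_d(\mu\sigma_d)\to\mu^qa(\mu).$$
*Here $a$ has the form (4) or (5). We have $\beta=0$ exactly when $\sigma=0$, and $\nu=0$ exactly when $\sigma=1$. The measure $\nu$ is carried by $\{0\}$ if $\tau=\infty$, by $\{\pm\infty\}$ if $\tau=0$, and by $\mathbb R\setminus\{0\}$ otherwise.*

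### 4.4 Optimal tuning

For $j>0$, let $z_j$ maximise $z^j\Phi(-z)$, and put $\alpha_j^*=2\Phi(-z_j)$. Numerically,
$$\alpha_1^*=0.452,\qquad\alpha_2^*=0.234,\qquad\alpha_4^*=0.070.$$
For $\alpha=2\Phi(-z)$, define $\mathcal R_j(\alpha)=z^j\Phi(-z)/\{z_j^j\Phi(-z_j)\}$.

**Theorem 3.** *Assume A1–A4, and write $\mathsf{Rel}_d(\lambda)=\mathsf{Eff}_d(\lambda)/\sup_{\lambda'>0}\mathsf{Eff}_d(\lambda')$.*

1. *If $\mathsf{Rel}_d(\lambda_d)\to1$, then every limit point of $\bar\alpha_d(\lambda_d)$ lies in $[\alpha_{2q}^*,\alpha_q^*]$.*
2. *If $\bar\alpha_d(\lambda_d)\to\alpha\in(0,1)$, then $\liminf\mathsf{Rel}_d(\lambda_d)\ge\min\{\mathcal R_q(\alpha),\mathcal R_{2q}(\alpha)\}$.*
3. *Both endpoints in part 1, and the bound in part 2 for each $\alpha$, are attained by logistic regression models.*

For $q=1$, the bound in part 2 is largest where $\mathcal R_1=\mathcal R_2$. This gives the minimax target $\alpha=0.330$, with guaranteed relative efficiency $0.945$. The targets 0.234, 0.452 and 0.60 guarantee only 0.82, 0.77 and 0.50.

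Table 1 applies Theorem 2 to the named algorithms. Its first two rows prove the rule of PNS under their cost criterion.

**Table 1.** Limiting curves and optimal acceptance rates. The suffix is $k$, and $b$ is a positive constant.

| Algorithm | Order of $s_d$ | $a(\mu)$ | $q=1$ | $q=2$ |
|---|---|---|---|---|
| MH-SS-1 | $d^{-1/2}$ | $2\Phi(-b\mu)$ | 0.452 | 0.234 |
| MH-SS-2 | $(nd)^{-1/2}$ | $2\Phi(-b\mu)$ | 0.452 | 0.234 |
| TunaMH, $n\gg d$ | $(n/d)^{1/2}$ | $2\Phi(-b\sqrt\mu)$ | 0.234 | 0.070 |
| SMH-1 | $d^{1/2}$ | $e^{-b\mu}$ | $e^{-1}$ | $e^{-2}$ |
| SMH-2, $n\gg d^2$ | $d/\sqrt n$ | $2\Phi(-b\mu)$ | 0.452 | 0.234 |
| SMH-2, $n\ll d^2$ | $d/\sqrt n$ | $e^{-b\mu}$ | $e^{-1}$ | $e^{-2}$ |

**Remark 2.** PNS prove that acceptance decreases in $\gamma$ at a fixed step size. The optimal acceptance rate, however, is not monotone in $\gamma$. For $k=q=1$, it is 0.452 when $1-\gamma\gg d^{-1/2}$, falls to 0.234 when $d^{-1}\ll1-\gamma\ll d^{-1/2}$, and rises to $e^{-1}$ when $1-\gamma\ll d^{-1}$. Jumps occur when $1-\gamma\asymp d^{-1}$.

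For SMH-1, the constant $b$ can be found explicitly and does not depend on the design.

**Corollary 2.** *Assume A1–A4 with $k=\gamma=1$, concave $h_i$ and $d/n\to0$. Suppose that $-\sum_i\nabla^2\ell_i(\hat\theta)=I_d$, and that $\mathbb E|W_i|/\|\tilde x_i\|$ tends to its Gaussian value $\sqrt{2/\pi}$ uniformly in $i$. Then*
$$\sup_{\lambda>0}\big|\bar\alpha_d(\lambda)-\exp(-\lambda\sqrt d/\pi)\big|\to0,$$
*and the optimal step size is asymptotic to $q\pi/\sqrt d$.*

## 5 Comparison with published experiments

We ran no new simulations. The figures below are those reported by PNS, whose datasets we have not checked against A1–A4.

For TunaMH, the predicted optimum of 0.234 agrees with the value of about 0.24 in their Appendix H. Theorem 2 also predicts that a fixed acceptance rate requires $\lambda\asymp\sqrt{d/n}$. Across their 20 combinations of $n$ and $d$, the tuned $\lambda$ ranges from 0.015 to 0.35, while $\lambda\sqrt{n/d}$ stays between 1.09 and 1.50.

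For SMH-1 with its original bounds, the prediction $e^{-2}=0.135$ lies within their empirically best range of 0.08 to 0.20. Table 2 compares Corollary 2, which has no fitted constant, with their logistic and Poisson regressions. Their probit rates are a little lower than their logistic ones.

**Table 2.** Acceptance rate of SMH-1 at $\lambda=1$.

| Dataset | $d$ | $\exp(-\sqrt d/\pi)$ | Reported |
|---|---|---|---|
| Gas sensors | 7 | 0.431 | 0.437 |
| Hepmass | 26 | 0.197 | 0.169 |
| UK road casualties | 28 | 0.186 | 0.189 |
| Synthetic Poisson | 30 | 0.175 | 0.167, 0.163 |
| US population survey | 31 | 0.170 | 0.158 |

## 6 Discussion

Subsampling noise can change the optimal step size by orders of magnitude, but it moves the optimal acceptance rate only within $[0.234,0.452]$. Proposition 2 and Corollary 1 do not use the form of the bounds, so the limiting curves of tighter schemes obey the same window whenever the hypotheses of Proposition 2 hold.

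The results have three limitations. First, they concern jumping distance, and we have not proved a diffusion limit. Second, they do not cover a two-stage rule in which both $D_1$ and $D_2$ matter, as can happen when $\hat\theta$ is inaccurate. Third, the cost criterion of PNS charges for every proposal, although a first-stage rejection reads no data. If such rejections are free, the limiting efficiency for (5) becomes $\mu\,\mathbb Ee^{-\mu\psi(\Omega)}$. For MH-SS-2 this has no finite maximiser, so the cost of the first stage would need to be modelled, as in Sherlock et al. (2021).

## Appendix A: Proofs of the theoretical results

### A.1 Proof of Proposition 2

Let $E_d$ be the set of pairs $(\theta,\theta')$ for which $\nu_{\theta,\theta'}$ lies in a given weak neighbourhood of $\mu\nu$. Its probability tends to one. Write $D_\infty$ for the normal limit of $D$. Since the proposal is symmetric, Fatou's lemma gives
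$$\liminf\mathbb P\{(\theta',\theta)\in E_d\}=\liminf\mathbb E\big[e^D1_{E_d}(\theta,\theta')\big]\ge\mathbb Ee^{D_\infty}=1.$$
Thus $\nu_{\theta',\theta}$ also converges to $\mu\nu$. It is the reflection of $\nu_{\theta,\theta'}$, so $\mu\nu$ is symmetric. As $\operatorname{Im}G_t$ is odd in $t$, we obtain $\mu\int G_t\,\nu(\mathrm dt)=\mu\psi$.

The integrand defining $\mathcal A(D,\nu)$ has modulus at most $e^{D/2}$, so $\mathcal A$ is jointly continuous by dominated convergence. Acceptance probabilities are bounded, so their means converge to $\mathbb E\mathcal A(D_\infty,\mu\nu)$. This equals (4), because
$$\mathbb E\exp\{(1+\mathrm i\omega)D_\infty/2\}=\exp\{-\beta\mu^2(1+\omega^2)/8\}.$$
The same argument applied to $(1\wedge e^{D_1})\mathcal A(D_2,\nu_{\theta,\theta'})$ gives the two-stage limits. $\square$

### A.2 Proof of Theorem 1

#### A.2.1 Preliminaries

Every $\psi\in\mathcal E$ is even and continuous, and satisfies
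$$\psi(0)\le\psi(\omega)\le\psi(0)(1+\omega^2).\tag{7}$$
The ratio $\psi(\omega)/(1+\omega^2)$ need not decrease, but it never exceeds its running average.

**Lemma 1.** *For $\psi\in\mathcal E$ and $w>0$,*
$$\int_0^w\frac{\psi(\omega)}{1+\omega^2}\,\mathrm d\omega\ge\frac{w\,\psi(w)}{1+w^2}.$$

*Proof.* The inequality $\int_0^wF\ge wF(w)$ is preserved by non-negative mixtures of functions $F$. It is clear for the contributions of $t=0$ and $t=\pm\infty$ to (3).

It also holds for the Fejér kernels $F_y(\omega)=(1-\cos\omega y)/\omega^2$. After rescaling, the claim is
$$\int_0^r\Big(\frac{\sin x}{x}\Big)^2\mathrm dx\ge\frac{\sin^2r}{r}.$$
For $r\le\pi$ the integrand is decreasing. For $r>\pi$ the integral over $[0,\pi/2]$ is already at least $2/\pi$, while the right side is below $1/\pi$.

Finally, let $0<t<\infty$. Direct integration gives
$$\int_0^t\sinh(t-y)\cos\omega y\,\mathrm dy=\frac{\cosh t-\cos\omega t}{1+\omega^2}.$$
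It follows that
$$\frac{\cosh t-\cos\omega t}{1+\omega^2}=F_t(\omega)+\int_0^t\sinh(t-y)F_y(\omega)\,\mathrm dy,$$
which is a non-negative mixture of Fejér kernels. $\square$

The angle $\arctan|\Omega|$ is uniform on $(0,\pi/2)$. For $s>0$, define
$$N(s)=\mathrm{Leb}\{\vartheta\in(0,\pi/2):\psi(\tan\vartheta)<s\},\qquad Q(s)=\int_0^{\pi/2}\{s-\psi(\tan\vartheta)\}^+\mathrm d\vartheta=\int_0^sN.$$
Let $T(\vartheta)=\vartheta-\sin\vartheta\cos\vartheta$. Since $T'=2\sin^2\vartheta$, this function is strictly increasing and convex on $[0,\pi/2]$.

**Lemma 2.** *For all $s>0$, we have $Q(s)\le s\,T\{N(s)\}$. Equality holds for all $s$ if $\psi(\omega)=b(1+\omega^2)$ with $b>0$.*

*Proof.* If $s\le\psi(0)$, both sides vanish. If $\psi<s$ everywhere, the right side is $s\pi/2\ge Q(s)$.

Otherwise, let $w=\tan\vartheta_1$ be the first positive point at which $\psi(w)=s$. Then $\vartheta_1\le N(s)$. By Lemma 1, the interval $(0,\vartheta_1)$ contributes at most
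$$s\vartheta_1-\frac{sw}{1+w^2}=sT(\vartheta_1)$$
to $Q(s)$. The rest of the set on which $\psi(\tan\vartheta)<s$ has measure $N(s)-\vartheta_1$. By (7), $\psi\ge\psi(0)\ge s\cos^2\vartheta_1$, so the integrand there is at most $s\sin^2\vartheta_1\le sT'(\vartheta_1)$. Hence
$$Q(s)\le s\big[T(\vartheta_1)+T'(\vartheta_1)\{N(s)-\vartheta_1\}\big]\le sT\{N(s)\}.$$
For $\psi=b(1+\omega^2)$ and $s>b$, Lemma 1 is an equality and $N(s)=\vartheta_1$. $\square$

#### A.2.2 Proof of the theorem

We finish with a single-crossing argument of the kind used by Karlin and Novikoff (1963). Put $b=z^2/2$ and $\psi_b(\omega)=b(1+\omega^2)$, with associated functions $N_b$ and $Q_b$.

By Lemma 2, $Q(s)>Q_b(s)$ implies $N(s)>N_b(s)$. Since $Q-Q_b$ is the integral of $N-N_b$, it stays positive once it becomes positive. So there is $s_0\in[0,\infty]$ with $Q\le Q_b$ below $s_0$ and $Q>Q_b$ above it.

Fubini's theorem gives
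$$\mathbb Ee^{-\psi}=\frac2\pi\int_0^\infty Q(s)e^{-s}\,\mathrm ds,\qquad\mathbb E[\psi e^{-\psi}]=\frac2\pi\int_0^\infty(s-2)Q(s)e^{-s}\,\mathrm ds.$$
By (2) and the choice of $b$, we have $\int(Q-Q_b)e^{-s}\,\mathrm ds=0$. If $s_0=\infty$, this forces $Q=Q_b$. Otherwise,
$$\mathbb E[\psi e^{-\psi}]-\mathbb E[\psi_be^{-\psi_b}]=\frac2\pi\int_0^\infty(s-s_0)\{Q(s)-Q_b(s)\}e^{-s}\,\mathrm ds>0.$$
Since $\mathbb E[\psi_be^{-\psi_b}]=\sqrt{b/\pi}\,e^{-b}=z\Phi'(z)$, the inequality follows.

Equality requires $Q=Q_b$, so that $\psi(\Omega)$ and $\psi_b(\Omega)$ have the same law. Then $\psi(0)=b$, and (7) gives $\psi\le\psi_b$. Equality in law and continuity now give $\psi=\psi_b$. $\square$

### A.3 Proof of Corollary 1

Let $H(z)=\Phi'(z)/\Phi(-z)$. This function is increasing, satisfies $H'=H(H-z)$, and obeys $H(z)\le z+1/z$ for $z>0$ (Gordon, 1941). Put $\epsilon=-\mu a'(\mu)/a(\mu)$. Then (6) is equivalent to
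$$\tfrac12zH(z)\le\epsilon\le zH(z).\tag{8}$$
Write $b=\beta\mu^2/8$, $y_0=\sqrt{2b}$ and $Y=e^{-b(1+\Omega^2)}$. Set $a_0=\mathbb EY=2\Phi(-y_0)$, and note that $y_0\le z$.

*The form (4).* Differentiation gives
$$a\epsilon=\mathbb E\big[2b(1+\Omega^2)Ye^{-\mu\psi}\big]+\mathbb E\big[\mu\psi\,Ye^{-\mu\psi}\big].\tag{9}$$
This is at least $\mathbb E[\Psi e^{-\Psi}]$ for $\Psi=b(1+\omega^2)+\mu\psi\in\mathcal E$. Theorem 1 gives the lower bound in (8).

For the upper bound, apply Jensen's inequality to $x\mapsto-x\log x$ under the weight $Y/a_0$. The second term of (9) is then at most $a\log(a_0/a)$.

The first term vanishes if $b=0$. For $b>0$ and real $x$, Gaussian integration gives
$$\mathbb E[(1+\Omega^2)Y\cos\Omega x]=\frac{e^{-b-x^2/(4b)}}{\sqrt{\pi b}},\qquad\mathbb E[Y\cos\Omega x]=\int_b^\infty\frac{e^{-r-x^2/(4r)}}{\sqrt{\pi r}}\,\mathrm dr\ge a_0e^{-x^2/(4b)}.$$
Therefore
$$\mathbb E[2b(1+\Omega^2)Y\cos\Omega x]\le y_0H(y_0)\,\mathbb E[Y\cos\Omega x].$$
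By the Lévy–Khintchine formula, $e^{-\mu\psi(\omega)}$ is a non-negative mixture of the functions $\cos\omega x$. The first term of (9) is thus at most $a\,y_0H(y_0)$, and
$$\epsilon\le y_0H(y_0)+\log(a_0/a)=y_0H(y_0)+\int_{y_0}^zH\le zH(z).\tag{10}$$

*The form (5).* Write $a/a_0=\mathbb Ee^{-\mu\psi}=2\Phi(-y_1)$, so that $y_1\le z$. Theorem 1 and Jensen's inequality give
$$y_0H(y_0)+\tfrac12y_1H(y_1)\le\epsilon\le y_0H(y_0)+\log(a_0/a).$$
The upper bound follows as in (10). For the lower bound, note that $(yH)'=H\{1+y(H-y)\}\le2H$. Hence
$$zH(z)-y_1H(y_1)\le2\int_{y_1}^zH=-2\log a_0=2\int_0^{y_0}H\le2y_0H(y_0).\qquad\square$$

### A.4 Proof of Theorem 2

Below, $c$ and $C$ are positive constants that do not depend on $d$. The law of $(\theta,Z)$ satisfies a Poincaré inequality with constant $\max(\kappa,1)$. Consequently, every $K$-Lipschitz function $F$ satisfies
$$\mathbb P(|F-\mathbb EF|>r)\le Ce^{-cr/K};\tag{11}$$
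see Ledoux (2001) for both facts. A1 implies $d/n\le\kappa^2$ and, for all real $y_i$,
$$\Big\|\frac1n\sum_iy_i\tilde x_i\Big\|^2\le\frac\kappa d\cdot\frac1n\sum_iy_i^2.\tag{12}$$

Put $\lambda=\mu_d\sigma_d$. The claimed limits extend continuously to $\mu\in[0,\infty]$, so it suffices to prove convergence whenever $\mu_d\to\mu\in[0,\infty]$. Steps 1–3 treat $\mu<\infty$, for which $\lambda$ is bounded. None of the subsequences chosen there depends on $(\mu_d)$.

**Step 1: the posterior ratio.** By A1 and A2, $\|\nabla^2\log\pi_d\|\le C$. Integration by parts and the Cauchy–Schwarz inequality give
$$\mathcal I_d:=\frac1d\mathbb E\|\nabla\log\pi_d\|^2=-\frac1d\mathbb E\operatorname{tr}\nabla^2\log\pi_d\le C,\qquad d\le\mathcal I_d\,\mathbb E\|\theta-\hat\theta\|^2.$$
Together with A4, these show that $\mathcal I_d\asymp1$ and $\mathbb E\|\theta-\hat\theta\|^2\asymp d$. Pass to a subsequence along which $\mathcal I_d\to\mathcal I>0$, $\sigma_d\to\sigma$ and $\tau_d\to\tau$.

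Taylor's theorem gives
$$D=\frac\lambda{\sqrt d}Z^\top\nabla\log\pi_d(\theta)+\frac{\lambda^2}{2d}Z^\top\nabla^2\log\pi_d(\theta)Z+O_P(n^{-1/2}).$$
Both $d^{-1/2}\|\nabla\log\pi_d\|$ and $d^{-1}\operatorname{tr}\nabla^2\log\pi_d$ are $Cd^{-1/2}$-Lipschitz, the latter by (12). They therefore converge in probability to $\sqrt{\mathcal I}$ and $-\mathcal I$. Given $\theta$, the linear term is normal and the quadratic term has variance $O(1/d)$. Thus $D\Rightarrow\mathsf N(-\beta\mu^2/2,\beta\mu^2)$, with $\beta=\mathcal I\sigma^2$.

Next, in probability, $\|u\|/\lambda\to1$, both $\|v\|$ and $\|v'\|$ are asymptotic to $\mathbb E\|v\|\asymp\sqrt d$, and the angles in $M$ tend to right angles. So there are constants $m_d\asymp d^{k/2}$ such that
$$J:=M/(\lambda m_d)\to1\quad\text{in probability.}$$

**Step 2: the Taylor errors.** Put $Z_i=\tilde x_i^\top Z$ and $L_d=\sqrt n\,(d/n)^{k/2}$. Then $\Delta_i=\lambda L_d\delta_i/n$, where
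$$\delta_i=-Z_i\int_0^1f_i\big(W_i+r\lambda Z_i/\sqrt d\big)\,\mathrm dr.$$
Let $\delta_i^0=-Z_if_i(W_i)$. By A2, $|f_i(w)|\le C(1+w^2)$ and $|f_i'(w)|\le C(1+|w|)$. Using A4,
$$\frac1n\sum_i\mathbb E\{\delta_i^4+(\delta_i^0)^4\}\le C,\qquad\frac1n\sum_i\mathbb E|\delta_i-\delta_i^0|\le\frac C{\sqrt d},\qquad\frac1n\sum_i\mathbb E(\delta_i^0)^2\ge c.\tag{13}$$
The numbers $\xi_i=nc_im_d/\{L_dd^{(k+1)/2}\}$ lie in $[c,C]$. Pass to a subsequence along which the average over $i$ of the laws of $(\xi_i,\delta_i^0)$ converges to the law of a pair $(\xi,\delta)$. By (13), $\mathbb P(\delta\ne0)>0$.

For bounded Lipschitz $F$, apply (12) to the gradients of $n^{-1}\sum_iF(\xi_i,\delta_i^0)$ in $\theta$ and in $Z$. The Poincaré inequality shows that this average has variance $O(1/d)$. Truncation and (13) then give
$$\frac1n\sum_iF(\xi_i,\delta_i)\to\mathbb EF(\xi,\delta)\quad\text{in probability}\tag{14}$$
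for every continuous $F$ with $|F(\xi,\delta)|\le C(1+\delta^2)$.

Also, (12) gives $\mathbb E(n^{-1}\sum_i\delta_i^0)^2\le C/d$, so $\mathbb E|D_2|\le CL_d/\sqrt d$ by (13). For $k=2$ this is $C\sqrt{d/n}$, which proves the claim about $D_2$ in Section 4.3.

**Step 3: the noise measure.** By (1),
$$(\phi_i,\phi_i')=\frac{\lambda L_d}n\,(g_i+\delta_i^+,\;g_i+\delta_i^-),\qquad g_i=\tau_d\xi_iJ-(1-\gamma)|\delta_i|\ge0.$$
Thus $\nu_{\theta,\theta'}$ places mass $\mu_d(1-\sigma_d)w_i/n$ at $t_i$, where
$$w_i=\frac{(1+\tau_d)\,\delta_i^2}{2\big(\sqrt{g_i+|\delta_i|}+\sqrt{g_i}\big)^2},\qquad t_i=-\frac{\operatorname{sgn}\delta_i}2\log\Big(1+\frac{|\delta_i|}{g_i}\Big).\tag{15}$$
Since $g_i+|\delta_i|\ge\max(|\delta_i|,\tau_d\xi_iJ)$, we have $2w_i\le|\delta_i|+\delta_i^2/(\xi_iJ)$. By (13), the indices with $|\delta_i|\notin[\varepsilon,1/\varepsilon]$ contribute expected mass at most $C\varepsilon$ on the event $J\ge1/2$.

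For $0<\tau<\infty$, define $(w,t)$ as functions of $(\xi,\delta)$ by (15), with $\tau_d$ replaced by $\tau$ and $g_i$ by $\tau\xi$. At the endpoints, set
$$(w,t)=\big(|\delta|/2,\,-\operatorname{sgn}(\delta)\,\infty\big)\ \text{ if }\tau=0,\qquad(w,t)=\big(\delta^2/(8\xi),\,0\big)\ \text{ if }\tau=\infty.$$
Over the remaining indices, $(g_i-\tau_d\xi_i)/(1+\tau_d)\to0$ uniformly in probability. Hence $(w_i,t_i)$ is uniformly close to $(w,t)(\xi_i,\delta_i)$, with $[-\infty,\infty]$ given its compact topology. For continuous $F$ on $[-\infty,\infty]$, (14) now yields
$$\int F\,\mathrm d\nu_{\theta,\theta'}\to\mu(1-\sigma)\,\mathbb E[wF(t)]=:\mu\int F\,\mathrm d\nu\quad\text{in probability.}$$
This $\nu$ has the stated properties. Proposition 2 gives convergence of the acceptance rate. Convergence of the efficiency follows because $\|Z\|^2/d\to1$ in $L^1$.

**Step 4: large steps.** Let $\mu_d\to\infty$. It suffices to show that $\mathsf{ESJD}_d(\lambda)/\sigma_d^2\to0$, since this also forces $\bar\alpha_d(\lambda)\to0$. Note that $\sigma_d^{-2}\le Cn$.

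The two-stage rule accepts no more often than the one-stage rule. So, by Proposition 1, either acceptance probability is at most
$$\exp\{D/2-\nu_{\theta,\theta'}([-\infty,\infty])\}.\tag{16}$$
For a fixed displacement $u$, split $\int\{\pi_d(\theta)\pi_d(\theta+u)\}^{1/2}\mathrm d\theta$ along the hyperplane midway between the means of the two densities. Cauchy–Schwarz and (11) bound the integral by $Ce^{-c\|u\|}$. Since $\mathbb P(\|Z\|<\sqrt d/2)\le e^{-cd}$, we obtain
$$\mathsf{ESJD}_d(\lambda)\le C(e^{-c\lambda}+e^{-cd}).$$
This settles the case $\sigma>0$. Because $\log n=o(\sqrt d)$, it also settles the case $\lambda\ge(\sqrt d\log n)^{1/2}$.

It remains to treat $\sigma=0$ with $\lambda=o(\sqrt d)$. Let $\rho$ be a compactly supported Lipschitz function with values in $[0,1]$ that equals one on a large fixed interval about zero. Consider
$$\frac1n\sum_i\rho(W_i)\rho(Z_i)\min(1,|\delta_i^0|).$$
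Its mean is at least $c$, by A4 and the bounds on $\delta_i^0$ in (13). It is $Cd^{-1/2}$-Lipschitz by (12). By (11), outside an event of probability $Ce^{-c\sqrt d}$, the following hold:

- At least $cn$ indices have $|W_i|,|Z_i|\le C$ and $|\delta_i^0|\ge c$.
- $\|Z\|\le2\sqrt d$ and $\|\theta-\hat\theta\|\le C\sqrt d$, so that $J\le C$.

Since $\lambda=o(\sqrt d)$, these indices have $c\le|\delta_i|\le C$ for large $d$, and hence $w_i\ge c$ by (15). The total mass of $\nu_{\theta,\theta'}$ is then at least $c\mu_d$. Using (16) and $\mathbb Ee^{D/2}\le1$,
$$\mathsf{ESJD}_d(\lambda)/\sigma_d^2\le4\mu_d^2e^{-c\mu_d}+Cnd\,e^{-c\sqrt d}\to0.\qquad\square$$

### A.5 Proof of Theorem 3

By the uniform convergence in Theorem 2, it suffices to prove parts 1 and 2 for each limiting curve. Such a curve decreases strictly from $1$ to $0$, and $\mu^qa(\mu)$ vanishes at $0$ and $\infty$.

At a maximiser of $\mu^qa(\mu)$ we have $\epsilon=q$, so (8) gives $q\le zH(z)\le2q$. The function $zH(z)$ is increasing and equals $j$ at $z_j$. Thus $z_q\le z\le z_{2q}$, which proves part 1.

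For part 2, let $a(\mu)=\alpha$, take any $\tilde\mu>0$, and write $z=z(\mu)$ and $\tilde z=z(\tilde\mu)$. Integrating (6) gives $\tilde\mu/\mu\le(\tilde z/z)^2$ if $\tilde\mu\ge\mu$, and $\tilde\mu/\mu\le\tilde z/z$ if $\tilde\mu\le\mu$. Therefore
$$\frac{\tilde\mu^qa(\tilde\mu)}{\mu^qa(\mu)}\le\max_{j\in\{q,2q\}}\frac{\tilde z^j\Phi(-\tilde z)}{z^j\Phi(-z)}\le\max_{j\in\{q,2q\}}\frac1{\mathcal R_j(\alpha)}.$$

For part 3, take logistic regression with a $\mathsf N(0,I_d)$ prior, $n=2d^2$ and $\hat\theta=0$. Use each coordinate vector, multiplied by $\sqrt{d/n}$, as a covariate $d$ times with each of the two responses. The posterior is centred, and $I_d\preceq-\nabla^2\log\pi_d\preceq\frac54I_d$. Moreover, $|f_i(w)|\to1/2$ for $k=0$ and $f_i(w)\to-w/4$ for $k=1$. So A1–A4 hold in both cases.

Under the one-stage rule, Theorem 2 gives $z(\mu)\propto\mu$ for $(k,\gamma)=(1,0)$, and $z(\mu)\propto\sqrt\mu$ for $(k,\gamma)=(0,1/2)$. The limiting relative efficiencies at acceptance rate $\alpha$ are exactly $\mathcal R_q(\alpha)$ and $\mathcal R_{2q}(\alpha)$. $\square$

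### A.6 Proof of Corollary 2

Here $\tau=\sigma=0$ and $\sigma_d\sim d^{-1/2}$. Step 3 of Appendix A.4 gives $a(\mu)=\exp(-\mu\,\mathbb E|\delta|/2)$. Since $f_i(w)=h_i''(x_i^\top\hat\theta)w+O(w^2\sqrt{d/n})$,
$$\mathbb E|\delta|=\lim\frac1n\sum_i\mathbb E|Z_i|\,\mathbb E|f_i(W_i)|=\frac2\pi\lim\frac1d\sum_i|h_i''(x_i^\top\hat\theta)|\,\|x_i\|^2=\frac2\pi.$$
The last equality takes the trace of $-\sum_i\nabla^2\ell_i(\hat\theta)=I_d$. Every subsequential limit is therefore $a(\mu)=e^{-\mu/\pi}$, and $\mu^qa(\mu)$ is maximised at $\mu=q\pi$. $\square$
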